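\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{enumerate}
\usepackage[svgnames,table]{xcolor}
\usepackage[colorlinks=true,linkcolor=DarkBlue,citecolor=DarkGreen]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\colorlet{mycolor}{blue!15}

\title{EFX for Goods with Single-Crossing Preferences\\ and Valuations of Rank Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{rank} of a fair division instance is the dimension of the linear space spanned by the agents' valuations. It is at most the number of agent types and, for additive valuations, at most the number of item types, and it can be far smaller than both. We show that every instance of rank at most two with monotone valuations has a complete allocation that is envy-free up to any good (EFX), for any number of agents and goods. This was open even for additive valuations. For monotone valuations the bound on the rank is best possible, by a recent three-agent counterexample.

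The result follows from a theorem on \emph{single-crossing} preferences, where the agents can be ordered so that, for any two disjoint bundles, those who strictly prefer the first form a prefix or a suffix. For monotone single-crossing valuations, we prove that there is a complete EFX allocation in which nobody envies a later agent, and in which the $i$-th agent receives at least her maximin share of the goods held by the first $i$ agents. When these valuations are additive, the allocation also gives every agent $2/3$ of her maximin share. For normalised additive valuations of rank at most two, we deduce that the utilitarian price of EFX is between $2$ and $4$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Dividing goods fairly is easier when the recipients have similar tastes. To make use of this, we need a measure of how far tastes differ, and we need to know how much difference a given fairness guarantee can tolerate. In this work the measure is the \emph{rank} of the valuations, and the guarantee is \emph{envy-freeness up to any good}.

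An instance consists of $n$ agents, a set $M$ of $m$ indivisible goods, and a monotone valuation $v_i$ on the subsets of $M$ for each agent $i$. A complete allocation $(A_1,\dots,A_n)$ partitions the goods among the agents. Agent $i$ envies agent $k$ if $v_i(A_k) > v_i(A_i)$. Envy cannot always be avoided, and so one asks that it be slight. An allocation is envy-free up to any good (EFX) if $v_i(A_i) \ge v_i(A_k \setminus \{g\})$ for all agents $i,k$ and every good $g \in A_k$~\cite{CKM19,PR20}. Whether complete EFX allocations exist for all additive valuations is a central open problem in the area. For monotone valuations they can fail to exist, already with three agents~\cite{AMM26}.

Several of the positive results for arbitrarily many agents rely on repetition. Complete EFX allocations exist if there are only two \emph{agent types}, that is, two distinct monotone valuations~\cite{Mah24}. For additive valuations they also exist if there are only two \emph{item types}~\cite{GMV23}, and both results have been extended to three types in the additive case~\cite{HGNV25,ThreeGoodsA,ThreeGoodsB}. These assumptions require many agents, or many goods, to be exact copies of one another.

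In their study of the price of equity, Bhaskar, Misra, Sethia, and Vaish~\cite{BMSV23} used a parameter that requires no copies: the rank of the $n \times m$ matrix of values. They observed that the rank is at most the number of agent types and at most the number of item types. They also showed that, for normalised binary additive valuations, it bounds the utilitarian price of equitability up to one good. This suggests asking whether other guarantees known for few types are really consequences of low rank. For EFX, the first open case is rank two. It arises whenever each good has two attributes, say the processing power and the memory of a machine, and each agent weighs the attributes in her own way. Such an instance can have $n$ agent types and $m$ item types. The existence of EFX allocations for additive valuations of rank two is recorded as an open question in~\cite{RankChores}.

We answer this question by working in a larger, ordinal domain. In an instance of rank two the agents can be placed on a line, according to the weight they give to the second attribute. As we move along the line, the preference between two fixed bundles changes direction at most once. Profiles with this property are called \emph{single-crossing}, and they are a standard domain in economics and social choice~\cite{Mir71,Rob77,GS96,ELP22}. We show that single-crossing and monotonicity together suffice for EFX.

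\subsection*{Our Contributions and Techniques}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Instances} & \textbf{Additive goods} & \textbf{Monotone goods} & \textbf{Additive chores} \\
\hline
Two agent types & Yes~\cite{Mah23} & Yes~\cite{Mah24} & No~\cite{HT26} \\
\hline
Rank at most two & \cellcolor{mycolor}Yes (Theorem~\ref{thm:rank}) & \cellcolor{mycolor}Yes (Theorem~\ref{thm:rank}) & No~\cite{HT26} \\
\hline
Single-crossing & \cellcolor{mycolor}Yes (Theorem~\ref{thm:main}) & \cellcolor{mycolor}Yes (Theorem~\ref{thm:main}) & No~\cite{HT26} \\
\hline
Rank at most three & Open & No~\cite{AMM26} & No~\cite{HT26} \\
\hline
\end{tabular}
\caption{Whether a complete EFX allocation always exists, with no bound on the number of agents. The shaded entries are proved in this paper.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} places our existence results among the known ones. To state the main theorem, let $\mu_i(S,k)$ be the largest value that agent $i$ can secure by cutting the set $S$ into $k$ bundles and receiving the worst one. Her \emph{maximin share} is $\mu_i(M,n)$.

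\begin{restatable}[Single-crossing valuations]{theorem}{mainthm}
\label{thm:main}
Suppose that the valuations are monotone, and single-crossing in the order $1,\dots,n$. Then there is a complete allocation $A$ such that
\begin{enumerate}[(a)]
    \item $A$ is EFX,
    \item $v_i(A_i) \ge v_i(A_k)$ whenever $i<k$, and
    \item $v_i(A_i) \ge \mu_i(A_1 \cup \dots \cup A_i,\, i)$ for every agent $i$.
\end{enumerate}
\end{restatable}

Any two agents are single-crossing, and for $n=2$ these are the guarantees of cut-and-choose: the chooser is envy-free and the cutter receives her maximin share. For general $n$, every agent has the chooser's guarantee against the agents after her, and the cutter's guarantee against the agents before her.

The proof considers the partial EFX allocations that satisfy (b). Among them we take the one that is best for agent $n$, then best for agent $n-1$, and so on. If a good is unallocated, or if (c) fails, a chain of exchanges produces a new family of $n$ bundles. We let the agents pick from this family in the order $1,\dots,n$. Some agent $j$ gains and the agents after her keep their bundles, but the agents before her may lose, and may then violate EFX. We remove these violations by discarding goods and letting everyone pick again. The danger is that the losses spread to agent $j$ or beyond. Our main lemma (Lemma~\ref{lem:picking}) shows that under single-crossing, if a new round of picking affects any of the agents $j,\dots,n$, then the last agent it affects is better off.

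For general valuations, we define the rank of an instance as the dimension of the span of $v_1,\dots,v_n$ as set functions. For additive valuations, this is the rank of the matrix of values.

\begin{restatable}[Rank two]{theorem}{rankthm}
\label{thm:rank}
Every instance with monotone valuations and rank at most two has a complete EFX allocation. In particular, this holds for additive valuations whose matrix of values has rank at most two.
\end{restatable}

Theorem~\ref{thm:rank} contains the existence theorems for two agent types~\cite{Mah23,Mah24} and for two additive item types~\cite{GMV23}. Since the counterexample of~\cite{AMM26} has three agents, it also identifies the largest rank that guarantees EFX for monotone valuations.

\begin{restatable}{corollary}{thresholdcor}
\label{cor:threshold}
Let $d$ be a positive integer. Complete EFX allocations exist in all instances with monotone valuations and rank at most $d$ if and only if $d \le 2$. The same holds for monotone submodular valuations.
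\end{restatable}

Properties (b) and (c) have consequences of their own. Together they give every agent her \emph{residual maximin share}, a benchmark introduced by Feige~\cite{Fei25} and defined in Section~\ref{sec:prelim}.

\begin{restatable}[Share guarantees]{theorem}{sharethm}
\label{thm:share}
Suppose that the valuations are monotone, and either are single-crossing or have rank at most two. Then some complete EFX allocation gives every agent at least her residual maximin share. If the valuations are also additive, it gives every agent at least $2/3$ of her maximin share.
\end{restatable}

Finally, we return to the price of fairness. For normalised additive valuations of unrestricted rank, even envy-freeness up to one good has utilitarian price $\Theta(\sqrt{n})$~\cite{BLMS21,BBS20}. At rank two, property (b) gives a constant bound for EFX.

\begin{restatable}[Price of EFX]{theorem}{pricethm}
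\label{thm:price}
For normalised additive valuations of rank at most two, the price of EFX with respect to utilitarian welfare is at least $2$ and at most $4$.
\end{restatable}

All of these are existence results. We do not obtain a polynomial-time algorithm.

\subsection*{Related Work}

EFX was introduced by Caragiannis et al.~\cite{CKM19}. Plaut and Roughgarden~\cite{PR20} proved existence for two agents and for identical monotone valuations. Chaudhury, Garg, and Mehlhorn~\cite{CGM24} settled the case of three additive agents, and a recent preprint treats four~\cite{FourAgents}. The result closest to ours is Mahara's theorem for two types of monotone valuations~\cite{Mah24}, which followed results for two additive types~\cite{Mah23} and two nice cancelable types~\cite{BCFF22}. Those proofs use the fact that only the poorest agent of each type can be unenvied, which leaves at most two agents to consider. At rank two, all $n$ agents can be unenvied. The theorems for three additive agent types~\cite{HGNV25} and three item types~\cite{ThreeGoodsA,ThreeGoodsB} concern special instances of rank at most three, and are incomparable with ours. For chores, rank two has been studied for three agents~\cite{RankChores}.

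We use several ideas from this literature. Minimal envied sets are due to Chaudhury et al.~\cite{CKMS21}, and the lexicographic potential to~\cite{CGM24}. Goods left over from one exchange are reused in another in~\cite{CGM24,BCFF22}. Caragiannis, Gravin, and Huang~\cite{CGH19} obtain EFX by discarding goods. Mahara~\cite{Mah24} lets agents of low priority lose value, and then discards goods to restore EFX within their type. What we add is the use of (b) as an invariant, together with the picking lemma, which controls such losses among arbitrarily many different agents.

The maximin share is due to Budish~\cite{Bud11}, and Kurokawa, Procaccia, and Wang~\cite{KPW18} showed that $2/3$ of it can be guaranteed for additive valuations. Akrami and Rathi~\cite{AR25} combined this guarantee with EFX, and Feige~\cite{Fei25} did the same for the residual maximin share. These two results do not restrict the rank, but their EFX allocations may leave goods unallocated.

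\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem instance.} An instance $\langle N, M, \mathcal{V} \rangle$ has agents $N = \{1,\dots,n\}$, goods $M = \{g_1,\dots,g_m\}$, and valuations $\mathcal{V} = (v_1,\dots,v_n)$. Each $v_i$ maps \emph{bundles}, which are subsets of $M$, to nonnegative reals, and $v_i(\emptyset)=0$. The instance is \emph{normalised} if $v_i(M)=1$ for all $i$. Only Theorem~\ref{thm:price} assumes normalisation.

\paragraph{Classes of valuation functions.} A valuation $v$ is
\begin{itemize}
    \item \emph{monotone} if $S \subseteq T$ implies $v(S) \le v(T)$,
    \item \emph{submodular} if $v(S)+v(T) \ge v(S \cup T)+v(S \cap T)$ for all bundles $S,T$, and
    \item \emph{additive} if $v(S) = \sum_{g \in S} v(\{g\})$ for every bundle $S$.
\end{itemize}
All valuations for goods in this paper are monotone.

\paragraph{Rank and single-crossing.} The \emph{rank} of an instance is the dimension of the span of $v_1,\dots,v_n$ in the space of real functions on $2^M$. The valuations are \emph{single-crossing in the order $1,\dots,n$} if, for all disjoint bundles $S$ and $T$, the set
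\[
\{ i \in N : v_i(S) > v_i(T) \}
\]
is a prefix or a suffix of $1,\dots,n$, possibly empty. They are \emph{single-crossing} if this holds after some renumbering of the agents. The usual definition constrains all pairs of alternatives, but we need it only for disjoint bundles.

\paragraph{Allocation.} An \emph{allocation} $A=(A_1,\dots,A_n)$ is a tuple of pairwise disjoint bundles. It is \emph{complete} if their union is $M$.

\paragraph{Fairness notions.} An allocation $A$ is \emph{EFX} if $v_i(A_i) \ge v_i(A_k \setminus \{g\})$ for all $i,k \in N$ and all $g \in A_k$. This is the stronger of the two common versions, since $g$ may have zero marginal value for agent $i$. For a bundle $S$ and an integer $k \ge 1$, let
\[
\mu_i(S,k) \coloneqq \max_{(S_1,\dots,S_k)} \; \min_{1 \le s \le k} v_i(S_s),
\]
where the maximum is over partitions of $S$ into $k$ possibly empty bundles. The \emph{maximin share} of agent $i$ is $\mu_i(M,n)$.

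Call a number $t$ \emph{residually feasible} for agent $i$ if the following holds for every $0 \le k < n$. Whenever $k$ disjoint bundles, each worth less than $t$ to her, are removed from $M$, the remaining set $R$ satisfies $\mu_i(R,n-k) \ge t$. Her \emph{residual maximin share}~\cite{Fei25} is the supremum of the residually feasible numbers.

\paragraph{Price of fairness.} The \emph{utilitarian welfare} of $A$ is $\sum_{i \in N} v_i(A_i)$. The \emph{price of EFX} for a class of instances is the supremum, over the class, of the optimal welfare divided by the largest welfare of a complete EFX allocation.

\subsection{Some properties of single-crossing valuations}

We first show that ties can be broken without destroying single-crossing. Given a strict order $\succ_i$ on bundles, we write $S \succeq_i T$ if $S \succ_i T$ or $S=T$.

\begin{claim}
\label{claim:ties}
Let $v_1,\dots,v_n$ be monotone, and single-crossing in the order $1,\dots,n$. Then there are strict total orders $\succ_1,\dots,\succ_n$ on $2^M$ with the following properties.
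\begin{enumerate}
    \item[\textup{(P1)}] If $v_i(S) > v_i(T)$, then $S \succ_i T$.
    \item[\textup{(P2)}] If $S \supsetneq T$, then $S \succ_i T$.
    \item[\textup{(P3)}] Let $S,T$ be disjoint and let $i<k<k'$. If $T \succ_i S$ and $S \succ_k T$, then $S \succ_{k'} T$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $c(S) = \sum_{g_t \in S} 2^t$. Put $S \succ_i T$ if $v_i(S)>v_i(T)$, or if $v_i(S)=v_i(T)$ and $c(S)>c(T)$. Since $c$ is injective and strictly increasing under inclusion, these are strict total orders satisfying (P1) and (P2).

Let $X,Y$ be disjoint with $c(X)<c(Y)$. Then $X \succ_i Y$ exactly when $v_i(X)>v_i(Y)$. So the agents with $X \succ_i Y$ form a prefix or a suffix, and all other agents have $Y \succ_i X$. The comparison therefore changes at most once along the order, which is (P3).
\end{proof}

\begin{claim}
\label{claim:line}
In a normalised instance of rank at most two, there are $a,b \in \{v_1,\dots,v_n\}$ and $\theta_1,\dots,\theta_n \in [0,1]$ such that $v_i = (1-\theta_i)a+\theta_i b$ for all $i$. If the agents are numbered so that $\theta_1 \le \dots \le \theta_n$, then the valuations are single-crossing in the order $1,\dots,n$.
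\end{claim}

\begin{proof}
The valuations lie in a linear space of dimension at most two, and they satisfy the equation $v(M)=1$. Hence they lie on an affine line, and we take $a$ and $b$ to be the endpoints of their convex hull. For fixed $S$ and $T$, the difference $v_i(S)-v_i(T)$ is an affine function of $\theta_i$. It is therefore positive on a prefix or a suffix of the agents.
\end{proof}

\section{EFX Allocations for Single-Crossing Valuations}
\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. We may assume that $m \ge n$. Otherwise, add dummy goods that never change the value of a bundle. This preserves monotonicity and single-crossing, and deleting the dummy goods at the end preserves (a), (b), and (c). We then fix orders $\succ_1,\dots,\succ_n$ as in Claim~\ref{claim:ties}, and use the following terms.
\begin{itemize}
    \item An allocation $A$, not necessarily complete, is \emph{ordered} if its bundles are nonempty and $A_i \succ_i A_k$ for all $i<k$.
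    \item Agent $k$ is \emph{content} in $A$ if $A_k \succeq_k Z$ for every proper subset $Z$ of every bundle of $A$. The allocation is \emph{settled} if it is ordered and all agents are content.
    \item Allocation $B$ \emph{beats $A$ at $j$} if $B_j \succ_j A_j$ and $B_k=A_k$ for all $k>j$. It \emph{beats} $A$ if this holds for some $j$.
\end{itemize}
Beating is the lexicographic order that gives the highest priority to agent $n$. In particular, it is a strict total order on allocations.

\subsection{Picking from a labelled family}

Given $n$ nonempty, pairwise disjoint bundles, let the agents $1,\dots,n$ in turn take their favourite remaining bundle. We call the result the \emph{picking outcome}. It is always an ordered allocation.

A \emph{labelled family} consists of $n$ nonempty, pairwise disjoint bundles, each carrying a label in $N$, such that for every $k \in N$:
\begin{enumerate}
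    \item[(L1)] if $S$ has label $k$ and $T$ has a label greater than $k$, then $S \succ_k T$; and
    \item[(L2)] at most $k$ bundles have a label in $\{1,\dots,k\}$.
\end{enumerate}
Labels may repeat. The next lemma is the only step that uses (P3).

\begin{lemma}[Picking]
\label{lem:picking}
Let $B$ be the picking outcome of a labelled family, and let $j$ be an agent such that $B_1,\dots,B_j$ all have labels at most $j$. Then $B_j \succeq_j S$ for some bundle $S$ with label $j$.
\end{lemma}

\begin{proof}
Write $E=B_j$. Let $K$ be the set of agents $k \le j$ such that $E \succeq_k S$ for some bundle $S$ with label $k$. Taking $S=E$ shows that the label of $E$ belongs to $K$. Let $k$ be the largest element of $K$, and let $S$ be a bundle with label $k$ such that $E \succeq_k S$. Suppose for a contradiction that $k<j$.

The agents $1,\dots,k$ pick $k$ bundles, and none of them picks $E$. By (L2), at most $k$ bundles have a label in $\{1,\dots,k\}$, and $E$ is one of these. Hence some agent $i \le k$ picks a bundle $T$ with label $k'>k$. By hypothesis, $k' \le j$.

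Since $E$ was available to agent $i$, we have $T \succ_i E$. On the other hand, (L1) gives $E \succeq_k S \succ_k T$. Thus $i \ne k$, and so $i<k<k'$. By (P3), $E \succ_{k'} T$. This means that $k' \in K$, contrary to the choice of $k$.
\end{proof}

To see the role of single-crossing, take three bundles $X,Y,Z$ with labels $2,2,3$. Suppose that agent $2$ ranks $Z$ last, while agents $1$ and $3$ rank it first. Then agent $1$ takes $Z$, and the conclusion fails for $j=3$. Property (P3) excludes this pattern.

\subsection{Restoring EFX}

We next show that, when improving an allocation at position $j$, it is enough to keep the agents $j,\dots,n$ content.

\begin{lemma}[Repair]
\label{lem:repair}
Let $A$ and $B$ be ordered allocations. Suppose that $B$ beats $A$ at $j$, and that agents $j,\dots,n$ are content in $B$. Then some settled allocation beats $A$.
\end{lemma}

\begin{proof}
Fix $A$. Among all pairs $(B,j)$ that satisfy the hypotheses, choose one in which $B$ allocates the fewest goods. We show that $B$ is settled.

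Suppose not. Then there are an agent $z$ and a set $Z \subsetneq B_z$ such that $Z \succ_\ell B_\ell$ for some agent $\ell$. For this $Z$, take the smallest such $\ell$. By (P2), $Z$ is nonempty and $B_z \succ_\ell Z \succ_\ell B_\ell$. Since $B$ is ordered and agent $\ell$ is not content, we have
\[
z<\ell<j.
\]

Form a family from the bundles of $B$ by replacing $B_z$ with $Z$. Give $Z$ the label $\ell$, and give $B_k$ the label $k$ for each $k \ne z$. Condition (L2) holds, since the labels are obtained from $1,\dots,n$ by raising one of them. Condition (L1) holds among the bundles $B_k$ because $B$ is ordered. For $k<\ell$ with $k \neq z$, the minimality of $\ell$ gives $B_k \succ_k Z$. For $k>\ell$, we have $Z \succ_\ell B_\ell \succ_\ell B_k$. So this is a labelled family. Let $B'$ be its picking outcome.

We claim that there is an index $j' \ge j$ with
\begin{equation}
\label{eq:repair}
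B'_{j'} \succeq_{j'} B_{j'}, \qquad B'_{j'} \succ_{j'} A_{j'}, \qquad \text{and} \qquad B'_k = B_k = A_k \ \text{ for all } k>j'.
\end{equation}
If $B'_k=B_k$ for all $k \ge j$, take $j'=j$. Otherwise, let $j' \ge j$ be the largest index with $B'_{j'} \ne B_{j'}$. Since $j'>\ell>z$, the only bundle with label $k$ is $B_k$ for each $k \ge j'$. The bundles with labels greater than $j'$ are thus held in $B'$ by the agents after $j'$. Lemma~\ref{lem:picking} gives $B'_{j'} \succeq_{j'} B_{j'}$. These two bundles differ, so $B'_{j'} \succ_{j'} B_{j'} \succeq_{j'} A_{j'}$. This proves~\eqref{eq:repair}.

By~\eqref{eq:repair}, the ordered allocation $B'$ beats $A$ at $j'$. Each agent $k \ge j'$ is content in $B$ and has $B'_k \succeq_k B_k$. Every bundle of $B'$ is contained in a bundle of $B$, so these agents are also content in $B'$. Hence $(B',j')$ satisfies the hypotheses and allocates fewer goods than $B$, a contradiction.
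\end{proof}

\subsection{Improving a settled allocation}

The following lemma will give both completeness (when $i=1$) and property (c).

\begin{lemma}[Improvement]
\label{lem:improve}
Let $A$ be a settled allocation and let $i \in N$. Suppose that $M \setminus (A_{i+1} \cup \dots \cup A_n)$ contains $i$ pairwise disjoint bundles $S_1,\dots,S_i$ with $S_s \succ_i A_i$ for every $s$. Then some settled allocation beats $A$.
\end{lemma}

\begin{proof}
Call a bundle $S$ \emph{envied} if $S \succ_k A_k$ for some agent $k \ge i$, and call the smallest such $k \ge i$ the \emph{claimant} of $S$. Call $S$ \emph{safe} if none of its proper subsets is envied. These terms always refer to the original allocation $A$. Envied bundles are nonempty by (P2), and the bundles of $A$ are safe because $A$ is settled. Every envied bundle contains a safe envied bundle, namely an inclusion-minimal envied subset.

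\medskip
\noindent\textbf{Step 1: A chain of exchanges.} For each $s \le i$, choose a safe envied bundle $S'_s \subseteq S_s$. Renumber the sets so that $S'_i$ has the largest claimant among $S'_1,\dots,S'_i$. Put
\[
\ell_0 = i, \qquad P_1 = S_i, \qquad Z_1 = S'_i.
\]
At the start of round $t=1,2,\dots$, we have agents $\ell_0<\dots<\ell_{t-1}$, a set $P_t$ with $P_t \succ_{\ell_{t-1}} A_{\ell_{t-1}}$, and a safe envied bundle $Z_t \subseteq P_t$. In addition, the sets
\begin{equation}
\label{eq:disjoint}
S'_1,\dots,S'_{i-1}, \qquad Z_1,\dots,Z_{t-1}, \qquad P_t, \qquad A_k \ \ \bigl(k>i,\ k \notin \{\ell_1,\dots,\ell_{t-1}\}\bigr)
\end{equation}
are pairwise disjoint. All of this holds for $t=1$.

Let $\ell_t$ be the claimant of $Z_t$. If $\ell_t \le \ell_{t-1}$, we stop. Otherwise $Z_t \ne P_t$, because the claimant of $P_t$ is at most $\ell_{t-1}$. In this case, define
\[
P_{t+1} = (P_t \setminus Z_t) \cup A_{\ell_t}.
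\]
The bundle $A_{\ell_t}$ appears in~\eqref{eq:disjoint}, so it is disjoint from the nonempty set $P_t \setminus Z_t$. Therefore $P_{t+1} \succ_{\ell_t} A_{\ell_t}$ by (P2), and we can choose a safe envied bundle $Z_{t+1} \subseteq P_{t+1}$. The sets $Z_t$ and $P_{t+1}$ partition $P_t \cup A_{\ell_t}$, so disjointness is maintained for round $t+1$.

The indices $\ell_t$ cannot increase forever. Let $q$ be the round in which we stop, and write $\ell=\ell_{q-1}$. Then
\[
i = \ell_0<\ell_1<\dots<\ell_{q-1}=\ell \qquad \text{and} \qquad \ell_q \le \ell.
\]
(If $q=1$, this says that $\ell=\ell_1=i$.)

\medskip
\noindent\textbf{Step 2: A labelled family.} Consider the following bundles:
\begin{itemize}
    \item the \emph{new} bundles $S'_1,\dots,S'_{i-1},Z_1,\dots,Z_q$, each labelled by its claimant, and
    \item the \emph{old} bundles $A_k$ with $k>i$ and $k \notin \{\ell_1,\dots,\ell_{q-1}\}$, where $A_k$ has label $k$.
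\end{itemize}
There are $(i-1+q)+(n-i-q+1)=n$ of them. They are nonempty, safe, and pairwise disjoint.

All labels are at least $i$, and each of $i+1,\dots,n$ occurs as a label. This gives (L2). For (L1), suppose that $S$ has label $k$ and $T$ has a larger label. Then $S \succeq_k A_k$. Also $A_k \succeq_k T$: if $T$ is old, this holds because $A$ is ordered, and if $T$ is new, it holds because $k \ge i$ and the claimant of $T$ exceeds $k$. As $S \ne T$, we obtain $S \succ_k T$.

Every new bundle has label at most $\ell$. This is clear for $Z_1,\dots,Z_q$, and the labels of $S'_1,\dots,S'_{i-1}$ are at most that of $Z_1$. Consequently, for each $k>\ell$, the only bundle with label $k$ is $A_k$. Moreover, no old bundle has label $\ell$, so every bundle $S$ with label $\ell$ satisfies $S \succ_\ell A_\ell$.

\medskip
\noindent\textbf{Step 3: Picking.} Let $B$ be the picking outcome of this family. Let $j$ be the largest index greater than $\ell$ with $B_j \ne A_j$, and let $j=\ell$ if there is no such index. The bundles with labels greater than $j$ are $A_{j+1},\dots,A_n$, and they are held in $B$ by agents $j+1,\dots,n$. By Lemma~\ref{lem:picking}, $B_j \succeq_j S$ for some bundle $S$ with label $j$.

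If $j>\ell$, then $S=A_j$ and $B_j \ne A_j$. If $j=\ell$, then $S \succ_j A_j$. In both cases $B_j \succ_j A_j$, and so $B$ beats $A$ at $j$.

Finally, let $k \ge j$, and let $Z$ be a proper subset of a bundle of $B$. Since $k \ge i$ and all bundles of $B$ are safe, we have $B_k \succeq_k A_k \succeq_k Z$. Thus agents $j,\dots,n$ are content in the ordered allocation $B$, and Lemma~\ref{lem:repair} completes the proof.
\end{proof}

\subsection{An optimal settled allocation}

\mainthm*

\begin{proof}
Since $m \ge n$, we can form $n$ disjoint singleton bundles, and their picking outcome is settled. There are finitely many allocations, so there is a settled allocation $A$ that no settled allocation beats. By (P1), $S \succeq_i T$ implies $v_i(S) \ge v_i(T)$. Hence $A$ satisfies (a) and (b).

If a good $g$ were unallocated, Lemma~\ref{lem:improve} would apply with $i=1$ and $S_1=A_1 \cup \{g\}$. So $A$ is complete. If (c) failed for agent $i$, then $A_1 \cup \dots \cup A_i$ could be partitioned into bundles $S_1,\dots,S_i$ with $v_i(S_s)>v_i(A_i)$ for every $s$. By (P1), Lemma~\ref{lem:improve} would again apply. So (c) holds.
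\end{proof}

The proof can be read as a local search. To obtain a complete allocation with (a) and (b), it suffices to use Lemma~\ref{lem:improve} with $i=1$. Each improvement then takes at most $n$ rounds of exchanges and at most $m$ rounds of repair, and hence polynomially many comparisons of bundles. The number of improvements cannot be polynomially bounded in general, because finding an EFX allocation requires exponentially many value queries even for two agents with identical submodular valuations~\cite{PR20}.

\section{EFX Allocations for Instances of Rank Two}
\label{sec:rank}

\rankthm*

\begin{proof}
An agent with $v_i(M)=0$ values every bundle at zero, and her EFX constraints hold in every allocation. If all agents are of this kind, we are done. Otherwise, replace each zero valuation by a copy of a nonzero one, and then divide each $v_i$ by $v_i(M)$. Neither step increases the rank, and an EFX allocation for the new instance is EFX for the original one. The new instance is single-crossing by Claim~\ref{claim:line}, so Theorem~\ref{thm:main} applies.

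The map from a vector of values of goods to the corresponding additive valuation is linear and injective. So the rank of an additive instance equals the rank of its matrix of values.
\end{proof}

For the matching negative statement, we use the following result.

\begin{proposition}[{\cite[Theorem 1.1]{AMM26}}]
\label{prop:counter}
There is an instance with three agents, eight goods, and weighted coverage (hence monotone submodular) valuations that has no complete EFX allocation.
\end{proposition}

\thresholdcor*

\begin{proof}
For $d \le 2$, apply Theorem~\ref{thm:rank}. The instance in Proposition~\ref{prop:counter} has rank at most three, so it is a counterexample for every $d \ge 3$.
\end{proof}

Since any two agents are single-crossing, the same instance shows that Theorem~\ref{thm:main} fails if even one monotone agent is exempted from the single-crossing condition.

Our results also cover nonlinear ways of combining two attributes, for which the rank need not be small. The first case below includes personal budget caps. In the second, each agent needs two resources in her own fixed proportion.

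\begin{corollary}
\label{cor:attributes}
Let $a$ and $b$ be monotone valuations. A complete EFX allocation exists in each of the following cases.
\begin{enumerate}
    \item Every agent has $v_i(S)=f_i\bigl(\alpha_i a(S)+\beta_i b(S)\bigr)$, where $\alpha_i,\beta_i \ge 0$ and $f_i$ is nondecreasing with $f_i(0)=0$.
    \item Every agent has $v_i(S)=\min\{\alpha_i a(S),\, \beta_i b(S)\}$, where $\alpha_i,\beta_i>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, apply Theorem~\ref{thm:rank} to the valuations $\alpha_i a+\beta_i b$. The functions $f_i$ preserve the EFX inequalities.

In the second case, number the agents in nondecreasing order of $\gamma_i=\beta_i/\alpha_i$. Then $v_i(S)>v_i(T)$ holds if and only if
\[
\bigl[\, a(S)>a(T) \ \text{ or } \ a(S)>\gamma_i b(T) \,\bigr] \quad \text{and} \quad \bigl[\, b(S)>b(T) \ \text{ or } \ \gamma_i b(S)>a(T) \,\bigr].
\]
If $a(S)>a(T)$, this holds for a suffix of the agents. If $b(S)>b(T)$, it holds for a prefix. Otherwise it holds for nobody, since it would give $a(S)>\gamma_i b(T) \ge \gamma_i b(S)>a(T) \ge a(S)$. So the valuations are single-crossing, and Theorem~\ref{thm:main} applies.
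\end{proof}

\section{Maximin Share Guarantees}
\label{sec:share}

The following fact goes back to Kurokawa, Procaccia, and Wang~\cite{KPW18}; see also~\cite{AR25,Fei25}. We include the short pairing argument.

\begin{claim}
\label{claim:twothirds}
If $v_i$ is additive, then $\frac23\mu_i(M,n)$ is residually feasible for agent $i$.
\end{claim}

\begin{proof}
The claim is trivial if $\mu_i(M,n)=0$, so scale $v_i$ to make $\mu_i(M,n)=1$. Fix a partition of $M$ into $n$ parts of value at least $1$, and remove $k$ bundles of value less than $2/3$ each. Let $n_1$, $n_2$, and $n_3$ be the numbers of parts whose remaining value lies in $[\frac23,\infty)$, $[\frac13,\frac23)$, and $[0,\frac13)$, respectively. The total value removed is at least $\frac13 n_2+\frac23 n_3$ and at most $\frac23 k$. Hence $\lceil n_2/2 \rceil+n_3 \le k$. By pairing the parts of the second kind, we obtain
\[
n_1+\lfloor n_2/2 \rfloor = n-\lceil n_2/2 \rceil-n_3 \ge n-k
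\]
disjoint bundles of value at least $2/3$ among the remaining goods.
\end{proof}

\sharethm*

\begin{proof}
The reduction in the proof of Theorem~\ref{thm:rank} preserves these guarantees, since shares scale with the valuation and a zero valuation has share zero. So we may assume that the valuations are single-crossing in the order $1,\dots,n$. Let $A$ be the allocation from Theorem~\ref{thm:main}.

Suppose that $t$ is residually feasible for agent $i$ and that $v_i(A_i)<t$. By (b), each of the $n-i$ bundles $A_{i+1},\dots,A_n$ is worth less than $t$ to her. Removing them leaves $A_1 \cup \dots \cup A_i$, and therefore $\mu_i(A_1 \cup \dots \cup A_i,i) \ge t>v_i(A_i)$. This contradicts (c). So every agent receives her residual maximin share, and the additive statement follows from Claim~\ref{claim:twothirds}.
\end{proof}

\section{Bounds on the Price of EFX for Instances of Rank Two}
\label{sec:price}

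\pricethm*

\begin{proof}
For the upper bound, write $v_i=(1-\theta_i)a+\theta_i b$ as in Claim~\ref{claim:line}. Here $a$ and $b$ are additive, and $a(M)=b(M)=1$. Since $v_i \le a+b$ for all $i$, every allocation has welfare at most $2$.

Exchanging $a$ and $b$ replaces each $\theta_i$ by $1-\theta_i$, so we may assume that $\sum_i (1-\theta_i) \ge n/2$. Number the agents so that $\theta_1 \le \dots \le \theta_n$, and let $A$ be the allocation from Theorem~\ref{thm:main}. Put $x_i=\max_{k \ge i} a(A_k)$. By (b),
\[
v_i(A_i) = \max_{k \ge i} v_i(A_k) \ge (1-\theta_i)\, x_i .
\]
Since $A$ is complete, $\sum_i x_i \ge \sum_i a(A_i)=1$. Both $(1-\theta_i)$ and $(x_i)$ are nonincreasing sequences, so Chebyshev's sum inequality gives
\[
\sum_{i=1}^n v_i(A_i) \ \ge\ \sum_{i=1}^n (1-\theta_i)\,x_i \ \ge\ \frac1n \Bigl(\sum_{i=1}^n (1-\theta_i)\Bigr)\Bigl(\sum_{i=1}^n x_i\Bigr) \ \ge\ \frac12 .
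\]
The price of EFX is thus at most $4$.

For the lower bound, fix an integer $q \ge 2$ and let $n=m=q^2$. Agents $1,\dots,n-1$ value every good at $1/n$. Agent $n$ values $q$ of the goods at $1/q$ each, and the rest at zero. This instance is normalised and has rank two. Giving agent $n$ her $q$ goods and the other agents the rest yields welfare $2-1/q$. If agent $n$ receives two or more goods, however, then some other agent receives nothing, and EFX is violated. So every EFX allocation has welfare at most $1+1/q$. The ratio $(2-1/q)/(1+1/q)$ tends to $2$ as $q$ grows.
\end{proof}

The allocation used for the upper bound comes from Theorem~\ref{thm:main}. So for normalised additive valuations of rank at most two, a single complete allocation is EFX, gives every agent $2/3$ of her maximin share, and attains a quarter of the optimal welfare.

\section{Concluding Remarks on Chores and Higher Rank}

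Theorems~\ref{thm:main} and~\ref{thm:rank} do not extend to chores. For every $n \ge 4$, He and Tao~\cite{HT26} construct additive costs with two agent types that admit no complete EFX allocation. Their instances have rank two and are single-crossing. Lemma~\ref{lem:picking} does not use monotonicity, so the difference between goods and chores lies in the other two lemmas, which rely on (P2).

For goods, rank two is the exact limit for monotone valuations, but it may not be the limit for additive ones. The next case is rank three, where a positive answer would contain the theorems for three agent types and for three item types. Such a proof would have to use additivity, which our proof of Theorem~\ref{thm:main} never does. Two questions also remain for additive valuations of rank two: whether a complete EFX allocation can be found in polynomial time, and where the price of EFX lies between $2$ and $4$.

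\end{document}
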